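\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\CCV}{\operatorname{CCV}}
\newcommand{\col}{\operatorname{col}}

\title{\LARGE\bfseries The Cost of Full-Dimensional Beliefs Is Unavoidable: Bit Complexity of Distributed Online Convex Optimization with Nonseparable Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the cost of a team does not split across its $N$ agents, known online algorithms make every agent track the whole $d$-dimensional joint action. Pan, Li, Guo and Chen thin out this traffic with randomized KKT-perturbation triggers. They obtain $O(T^{2/3})$ regret and constraint violation, and leave the compression of the payload open. We determine how far triggering and compression together can go. With $B$ bits in total, on any connected graph of diameter $\Delta$, the minimax value of the larger of regret and violation is
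\[
\Theta\bigl(\min\{T,\ \sqrt T+\Delta+NdT/B\}\bigr),
\]
provided $d$ is large enough; $d\ge\widetilde\Omega(N^2+\sqrt T)$ suffices. On graphs of moderate diameter, the rate $T^{2/3}$ therefore costs $\Theta(dT^{1/3})$ bits per agent, and the rate $\sqrt T$ costs $\Theta(d\sqrt T)$. In large populations this remains true even if each agent controls a single scalar. The lower bound covers all randomized protocols that query the local KKT operator, and its adversary is oblivious. It hides a fixed comparator behind many independent optimization problems, each of which costs $\Omega(Nd)$ bits. A deterministic periodic protocol matches it.
\end{abstract}

\section{Introduction}
In distributed online convex optimization (D-OCO) with nonseparable coupling, each agent controls one block of a joint action, while the costs and long-term constraints depend on all blocks. An agent can evaluate its own partial gradient, but must choose the point at which to do so. The usual answer is a \emph{belief}, a local estimate of the entire joint action that is refreshed by the neighbors \cite{lee,pavel,dopbc}.

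Beliefs are expensive. An agent that controls $d/N$ coordinates receives $d$ numbers per refresh. The algorithm of \cite{dopbc} refreshes in every round and has $O(\sqrt T)$ regret. Pan, Li, Guo and Chen \cite{src} refresh with a probability that grows with the error that stale information causes in the local KKT operator. They prove $O(T^{2/3})$ bounds on regret and cumulative constraint violation (CCV). Their activation probabilities have a constant floor, so each link still carries $\Theta(dT)$ numbers, and they propose payload compression as a next step.

It is not evident that the factor $d$ has to be paid by every agent. A scalar agent outputs one number per round and learns one number per cost query. Moreover, a coupling between two agents appears in the partial gradients of both. The rest of the network might therefore work out the right action for an agent and send only that.

We show that such shortcuts save at most a constant factor in the worst case. The main observation is that \emph{a static comparator can be hidden behind a moving target}. Let the target follow a random walk in high dimension. Every cost can be lowered near the endpoint of the walk without changing any gradient that the agents are likely to see. Small static regret then requires solving a fresh optimization problem at many steps of the walk.

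The paper makes three contributions.
\begin{itemize}
\item \emph{Lower bound:} Regret $O(R)$ requires $\Omega(NdT/R)$ bits, whatever the trigger, encoding and graph (Thm.~\ref{thm:lower}). One version of the bound allows scalar agents. A second allows horizons and query budgets far larger than the dimension.
\item \emph{Matching protocol:} For $R\ge\sqrt T+\Delta$ and $d\ge\log T$, a deterministic protocol with one query per round has regret and CCV $O(R)$ and sends $O(NdT/R)$ bits (Thm.~\ref{thm:upper}).
\item \emph{Minimax trade-off:} The bounds agree up to constants (Thm.~\ref{thm:minimax}). For the guarantee of \cite{src}, the traffic per agent can be cut from order $dT$ numbers to order $dT^{1/3}$ bits, and no further.
\end{itemize}

\noindent\textbf{Related works.} The closest papers are \cite{lee,dopbc,src}. They prove upper bounds, and we know of no published communication lower bound for their model. Lower bounds for compressed D-OCO \cite{yang1,yang2} concern sums of local losses and are stated in terms of a compression ratio; the one in \cite{yang2} uses a particular compressor that drops messages. Offline bit lower bounds \cite{tl,ka} concern sums of private functions on $\mathbb R^d$, so that every machine starts with $d$-dimensional private data. For data partitioned by coordinates, \cite{clz} bounds the number of rounds of span-restricted offline methods.

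Several of our tools are borrowed. Hiding random directions from an oracle is classical \cite{ny,ws}, and a walk in a hidden frame is used against projection-free learners in \cite{weibel}. We also use Gaussian conditioning under adaptive queries, as in \cite{ser}, and the rectangle property of protocols \cite{kn}. The upper bound combines elastic averaging \cite{easgd}, the view of a stale gradient as an inexact oracle \cite{dgn}, and a zooming quantizer \cite{bl}. Its multiplier bound adapts the Slater drift argument of \cite{neely,src}. For smooth i.i.d.\ losses, batching is known to affect regret only additively \cite{dekel}.

\section{Problem formulation}\label{sec:problem}
There are $N\ge2$ agents on a connected undirected graph of diameter $\Delta$. In round $t$, agent $i$ plays $a_{i,t}\in\mathcal A_i\subseteq\mathbb R^q$. The joint action $a_t$ lies in $\mathcal A=\prod_i\mathcal A_i\subseteq\mathbb R^d$, where $d=Nq$. An \emph{instance} is a sequence of costs $f_t$ and constraints $g_t=\col(g_{1,t},\dots,g_{m,t})$, fixed before play. As in \cite{src}, performance is measured by
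\begin{align*}
\Reg(T)&=\sum_{t=1}^T[f_t(a_t)-f_t(a^\star)],\\
\CCV_k(T)&=\Bigl[\sum_{t=1}^Tg_{k,t}(a_t)\Bigr]_+,
\end{align*}
where $a^\star$ minimizes $\sum_tf_t$ over the points of $\mathcal A$ that satisfy $g_t\preceq\mathbf0$ for all $t$. We fix $m$ and merge the regularity constants of \cite{src} into one constant $\Gamma\ge4$.

\begin{assumption}\label{ass}
(i) $\mathcal A$ is convex and compact, with diameter at most $\Gamma$. All $f_t$ and $g_{k,t}$ are convex, their gradients are $\Gamma$-Lipschitz and bounded by $\Gamma$ on $\mathcal A$, and $|g_{k,t}|\le\Gamma$.
(ii) Some $\bar a\in\mathcal A$ satisfies $g_{k,t}(\bar a)\le-1/\Gamma$ for all $k,t$.
\end{assumption}

\paragraph*{Protocols}
The agents know $\mathcal A$, $\Gamma$, $T$ and the graph, and may share random seeds. Between playing $a_t$ and playing $a_{t+1}$, agent $i$ may make $Q\ge1$ adaptive queries $z\in\mathcal A$. Each returns
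\[
\nabla_{a_i}f_t(z),\qquad\nabla_{a_i}g_t(z),\qquad g_t(z).
\]
This determines the local KKT operator of \cite{src} at $z$ for every multiplier. The algorithm of \cite{src} uses $Q=3$: one point for its update and two for its trigger scores.

Once per round, before, between or after these queries, each agent may send a nonempty binary string to each neighbor. A message costs its length plus a header of $\lceil\log_2(N^2T)\rceil$ bits that names the round, sender and recipient. Silence is free. Computation and memory are unlimited, and local rules are defined on all possible inputs. A protocol has \emph{budget} $B$ if its expected total cost is at most $B$ on every instance.

Let $\mathfrak R(T,B)$ be the minimax value of $\max\{\E\Reg(T),\max_k\E\CCV_k(T)\}$ over protocols of budget $B$ and instances satisfying Assumption~\ref{ass}, for the worst set $\mathcal A$.

\paragraph*{Notation}
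$\Pi_{\mathcal S}$ is the Euclidean projection onto $\mathcal S$, and $\mathbf e_l$ is the $l$-th unit vector. Matrices carry the Frobenius inner product, while $\|\cdot\|$ applied to a matrix is the operator norm. The constants $c,C>0$ may change from line to line. They are absolute in the lower bound and depend only on $\Gamma$ and $m$ in the upper bound.

\section{Hard Instances and a Matching Protocol}\label{sec:construction}
Fix a target $R\in[\sqrt T,T]$. The hard instances consist of $n=\lfloor T/R\rfloor$ \emph{epochs} of $\tau=\lfloor R\rfloor$ rounds, followed by zero costs. We take $\mathcal A=[-d^{-1/2},d^{-1/2}]^d$ and $g_t\equiv-\mathbf1$.

Put $K=\lfloor N/2\rfloor$ and $p=Kq\in[d/3,d/2]$. The first $K$ agents are \emph{leaders} and own a vector $x\in\mathbb R^p$. The next $K$ are \emph{followers} and own $y\in\mathbb R^p$. If $N$ is odd, the costs ignore the last block, and we drop it from the notation.

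\paragraph*{Two couplings}
Draw $\xi$ uniformly from $\{\pm1\}^p$. For a small absolute constant $\kappa\in(0,1)$, let
\[
\Phi(x,y)=\tfrac12\|x-\xi\|^2+\tfrac12\|y\|^2-\kappa\,\phi(x,y).
\]
The \emph{bilinear} coupling is $\phi(x,y)=y^\top Ax$, where $A$ has independent $\mathcal N(0,1/p)$ entries. The \emph{gated} coupling is
\[
\phi=\frac qK\sum_{k,i=1}^K\chi\Bigl(\frac{\|x_k-\xi_k\|^2}{q}\Bigr)\sin\Bigl(\frac{\sqrt K\langle\theta_{ki},y_i\rangle}{q}\Bigr).
\]
Here $x_k,\xi_k,y_i\in\mathbb R^q$ are agent blocks, $\chi(u)=[1-2u]_+^3$, and the $\theta_{ki}\in\{\pm1\}^q$ are independent and uniform. Both $A$ and $\theta$ are independent of $\xi$. Write $\theta_k=\col(\theta_{k1},\dots,\theta_{kK})$. In both cases
\[
\phi(\xi,0)=0,\quad\nabla\phi(\xi,0)=(0,b),\quad\nabla\phi(0,0)=0,
\]
with $b=A\xi$ and $b=K^{-1/2}\sum_k\theta_k$, respectively. The vector $b$ is independent of $\xi$. Its entries are i.i.d.\ and symmetric, with $\E b_l^2=1$ and $\E b_l^4\le3$, so H\"older's inequality gives $\E|b_l|\ge1/\sqrt3$.

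Call $\phi$ \emph{regular} if $\kappa\|\nabla^2\phi\|\le1/4$ everywhere. Taylor expansion at $(\xi,0)$ then gives $\Phi^-\le\Phi\le\Phi^+$, where
\begin{align*}
\Phi^-&=\tfrac38\|y\|^2-\kappa\langle b,y\rangle,\\
\Phi^+&=\tfrac58(\|x-\xi\|^2+\|y\|^2)-\kappa\langle b,y\rangle.
\end{align*}
The followers must therefore align $y$ with $b$. A follower can read its block of $b$ from one query, provided that its belief about $x$ is close to $\xi$.

\paragraph*{A moving target}
Draw independent copies $\Phi_1,\dots,\Phi_n$, with vectors $\xi^j$ and $b^j$. Set
\[
\gamma=\frac{\kappa}{100},\quad\sigma=\frac{\gamma}{\sqrt{nd}},\quad\varepsilon=\kappa^2\sigma^2p,\quad\eta=\frac{\varepsilon}{40},
\]
so that $\varepsilon\ge c/n$. Let $u_j=\col(\xi^j,\frac\kappa2\operatorname{sign}b^j)$, with fair coins deciding the signs of zeros. The $2p$ signs in $u_j$ are independent and uniform. Starting from $r_0=0$, define
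\begin{align*}
r_j&=r_{j-1}+\sigma\,\omega_j\odot u_j,\\
F_j(a)&=\sigma^2\,\Phi_j\bigl((a-r_{j-1})/\sigma\bigr),
\end{align*}
where $\odot$ is the entrywise product and $\omega_{j,l}$ is the indicator of $|r_{j-1,l}|\le d^{-1/2}/2$. Then $(r_j)$ is a martingale in $\mathcal A$.

The \emph{reference run} of a protocol is its execution with $f_t=F_j$ throughout epoch $j$. Within that epoch, we write a point $a$ in the coordinates $(x,y)=(a-r_{j-1})/\sigma$.

\paragraph*{Hiding a fixed comparator}
No single point is good for all the $F_j$, so we plant one. Let
\[
G_j(a)=F_j(a-r_n+r_j)+\tfrac14\|a-r_n\|^2+\eta,
\]
and let $\widetilde F_j$ be the convex envelope of $\min\{F_j,G_j\}$. If all $n$ couplings are regular, the hard instance has $f_t=\widetilde F_j$ in epoch $j$. Otherwise all its costs are zero.

\begin{proposition}[Hidden comparator]\label{prop:hide}
Suppose the $j$-th coupling is regular. Then $\nabla\widetilde F_j$ is $\frac74$-Lipschitz and bounded by $4$ on $\mathcal A$, and $\widetilde F_j(r_n)\le F_j(r_j)+\eta$. Moreover, $\widetilde F_j$ and $F_j$ have the same value and gradient at every $z$ with
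\begin{equation}\label{eq:blind}
\langle\nabla F_j(z),r_n-r_j\rangle\le\eta+\tfrac18\|z-r_j\|^2.
\end{equation}
\end{proposition}
\begin{proof}
The Hessians of $F_j$ and $G_j$ lie between $\frac34I$ and $\frac74I$. The conjugate of $\widetilde F_j$ is $\max\{F_j^*,G_j^*\}$, which is $\frac47$-strongly convex. This gives the Lipschitz bound. Since $\nabla F_j(r_{j-1})=-\sigma(\xi^j,0)$ and $\|r_j-r_{j-1}\|\le\gamma/\sqrt n$,
\begin{equation}\label{eq:smallgrad}
\|\nabla G_j(r_n)\|=\|\nabla F_j(r_j)\|\le3\gamma/\sqrt n.
\end{equation}
So the minimizers of $F_j$ and $G_j$ lie within $4\gamma$ of $\mathcal A$. One of them minimizes $\widetilde F_j$, whence $\|\nabla\widetilde F_j\|\le\frac74(2+4\gamma)\le4$ on $\mathcal A$. Also $\widetilde F_j(r_n)\le G_j(r_n)=F_j(r_j)+\eta$.

Let $L$ be the tangent plane of $F_j$ at $z$, and $s=r_n-r_j$. For every $a$,
\begin{align*}
(G_j-L)(a+s)\ge{}&\tfrac38\|a-z\|^2+\tfrac14\|a-r_j\|^2\\
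&+\eta-\langle\nabla F_j(z),s\rangle.
\end{align*}
The two squares sum to at least $\frac18\|z-r_j\|^2$. Under \eqref{eq:blind} we get $L\le G_j$, and hence $L\le\widetilde F_j\le F_j$ with equality at $z$.
\end{proof}

\paragraph*{Quantized elastic beliefs}
We now describe the matching protocol for a general instance. It uses epochs of any integer length $\tau\ge\max\{\sqrt T,4\Delta\}$. Let $\mathcal W=\mathcal A\times[0,3\Gamma^3]^m$. The protocol keeps a fast iterate $w_t=(a_t,\lambda_t)$ and a slow iterate $v_t=(\tilde a_t,\tilde\lambda_t)$ in $\mathcal W$. Both start at $(a_1,\mathbf0)$ for a commonly known $a_1$.

Throughout epoch $j$, all agents query one common belief $z_j\in\mathcal A$ and hold a common correction $\hat c_j\in\mathbb R^m$. They update
\begin{subequations}\label{eq:alg}
\begin{align}
h_t&=\col\bigl(\nabla f_t(z_j)+\nabla g_t(z_j)^{\!\top}\lambda_t,\,-g_t(z_j)-\hat c_j\bigr),\\
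w_{t+1}&=\Pi_{\mathcal W}\bigl[w_t-\alpha h_t-\mu(w_t-v_t)\bigr],\\
v_{t+1}&=v_t+\mu(w_t-v_t),
\end{align}
\end{subequations}
where $\mu=\delta/\tau$, $\alpha=\delta^2/\tau$, and $\delta\in(0,1)$ is a small constant. Each agent stores its own primal blocks and a copy of both dual vectors. The copies stay identical because their inputs are identical.

The correction accounts for the gap between action and belief. For $t$ in epoch $j$, let
\[
c_t=\nabla g_t(z_j)(a_t-z_j)+\tfrac\Gamma2\|a_t-z_j\|^2\mathbf1 .
\]
This is a sum of $N$ locally known terms, and $g_t(a_t)\preceq g_t(z_j)+c_t$. Let $\bar c_j$ be its average over epoch $j$, with $\bar c_0=\bar c_{-1}=0$. Let $(\tilde a^{j},\tilde\lambda^{j})$ be the slow iterate at the start of epoch $j$. We set $z_1=a_1$ and $\hat c_1=0$. During epoch $j$, the agents agree on quantized values that satisfy
\begin{equation}\label{eq:quant}
\begin{aligned}
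\|z_{j+1}-\tilde a^{j}\|&\le\tfrac12\|z_j-\tilde a^{j}\|+1/T,\\
\|\hat c_{j+1}-\bar c_{j-1}\|&\le1/T.
\end{aligned}
\end{equation}
Nothing is sent in a final incomplete epoch.

\section{Regret and Communication Analysis}\label{sec:analysis}
The lower bound holds under either of two conditions, in which $C_0$ is a large absolute constant:
\begin{align}
d&\ge C_0\,Q^2R^2,\tag{D1}\label{D1}\\
d&\ge C_0\bigl(N^2+(N+T/R)\log(dQT)\bigr).\tag{D2}\label{D2}
\end{align}
Condition \eqref{D1} allows scalar agents, $N=d$. Condition \eqref{D2} allows exponentially many queries and, for a fixed average regret $R/T$, exponentially long horizons. We use the bilinear coupling under \eqref{D1} and the gated coupling under \eqref{D2}.

The first lemma says that an epoch with little communication makes little progress.

\begin{lemma}\label{lem:epoch}
There are absolute constants $\kappa,\beta\in(0,1)$ such that the following holds when $C_0$ is large enough.
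(i) The coupling fails to be regular with probability at most $2e^{-p}$ under \eqref{D1}, and at most $2Ke^{-q}$ under \eqref{D2}.
(ii) In the reference run of any protocol, let $\mathcal L_j$ be the event that epoch $j$ costs at most $\beta^2Kp$ bits. Then the action $(x_t,y_t)$ in each round of that epoch satisfies
\[
\E\bigl[\mathbf1_{\mathcal L_j}\Phi_j^-(x_t,y_t)\bigr]\ge-\kappa^2p/30.
\]
\end{lemma}

The second lemma says that the elastic term in \eqref{eq:alg} pays for all the errors caused by stale and quantized information. For $a\in\mathcal A$, put
\[
P_t(a)=\|w_t-(a,\mathbf0)\|^2+\|v_t-(a,\mathbf0)\|^2 .
\]

\begin{lemma}\label{lem:drift}
Let Assumption~\ref{ass} hold.
(i) Condition \eqref{eq:quant} can be met with $O(d+\log T)$ bits per epoch on each edge of a spanning tree.
(ii) Let $\delta$ be small enough in terms of $\Gamma$ and $m$. For every $a\in\mathcal A$ and every interval $I=\{t_0,\dots,t_1-1\}$ made of whole epochs,
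\begin{align*}
P_{t_1}(a)-P_{t_0}(a)\le{}&C\delta^2+2\alpha\sum_{t\in I}\bigl[f_t(a)-f_t(a_t)\\
&+\langle\lambda_t,g_t(a)\rangle-\|w_t-v_t\|^2\bigr].
\end{align*}
\end{lemma}

Summing Lemma~\ref{lem:epoch} over the epochs and applying Prop.~\ref{prop:hide} gives the lower bound. Applying Lemma~\ref{lem:drift} at $a^\star$ and at $\bar a$ gives the upper bound.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\sqrt T\le R\le T$, and assume \eqref{D1} or \eqref{D2}. On any graph, every protocol with budget $B\le c_0NdT/R$ has
\[
\E\Reg(T)\ge c_0R
\]
on some instance satisfying Assumption~\ref{ass} with $\mathcal A=[-d^{-1/2},d^{-1/2}]^d$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, for every integer $\tau\ge\max\{\sqrt T,4\Delta\}$, protocol \eqref{eq:alg}--\eqref{eq:quant} sends at most $CN(d+\log T)T/\tau$ bits and guarantees
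\[
\Reg(T)\le C\tau,\qquad\max_k\CCV_k(T)\le C\tau .
\]
\end{theorem}

\begin{theorem}[Minimax trade-off]\label{thm:minimax}
Suppose that $d\ge C_0Q^2T^2$ or $d\ge C_0(N^2+(N+\sqrt T)\log(dQT))$. Then, for every connected graph and every $B>0$,
\[
\mathfrak R(T,B)=\Theta\bigl(\min\{T,\ \sqrt T+\Delta+NdT/B\}\bigr),
\]
with constants that depend only on $\Gamma$ and $m$.
\end{theorem}

For example, take $Q=O(1)$ and $N\ge CT$ scalar agents on a graph of diameter $O(\sqrt T)$. By Thms.~\ref{thm:lower} and~\ref{thm:upper}, regret $O(\sqrt T)$ costs $\Theta(N^2\sqrt T)$ bits. This whole cost is due to nonseparability. With separable costs and the same inactive constraints, online gradient descent needs no messages.

The header convention matters little: if headers are free, the budget in Thm.~\ref{thm:lower} shrinks by at most a factor $O(\log(NT))$. Locality of the oracle is essential, since agents with access to full gradients could each simulate a centralized learner.

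\section{Conclusion}
In high dimension, nonseparable D-OCO with local KKT oracles requires $\Theta(NdT/R)$ bits for regret and violation of order $R\ge\sqrt T+\Delta$. The number of refreshes in \cite{src} can thus be reduced by a polynomial factor, and each refresh to $O(1)$ bits per coordinate. The factor $d$ per agent cannot be removed, and no adaptive trigger beats a periodic schedule by more than a constant in the worst case.

Three cases lie outside our lower bound. First, it does not cover dimensions below both \eqref{D1} and \eqref{D2}. Second, it uses the fact that an oracle expires once the next action is played, so it does not cover agents that store and query all past costs. Third, it does not address structured couplings, for which perturbation-aware triggers may well save communication.

\appendix
\subsection{Proof of Lemma~\ref{lem:epoch}}
\emph{Regularity.} An $n_1\times n_2$ matrix of independent signs or standard Gaussians has norm at most $C(\sqrt{n_1}+\sqrt{n_2}+u)$ with probability at least $1-2e^{-u^2}$ \cite[Thm.~4.4.5]{ver}. Hence $\|A\|\le C$ except with probability $2e^{-p}$.

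For the gated coupling, the map $(u,v)\mapsto\chi(\|u\|^2)\sin v$ has Hessian norm at most $C$ in every dimension. So the second derivative of $\phi$ along $(\dot x,\dot y)$ is, in absolute value, at most
\begin{align*}
&\frac{Cq}K\sum_{k,i}\Bigl(\frac{\|\dot x_k\|^2}q+\frac{K\langle\theta_{ki},\dot y_i\rangle^2}{q^2}\Bigr)\\
&\qquad=C\|\dot x\|^2+\frac Cq\sum_i\|\Theta_i\dot y_i\|^2,
\end{align*}
where $\Theta_i$ is the $K\times q$ matrix with rows $\theta_{ki}$. By \eqref{D2}, $K\le q$, so all $\|\Theta_i\|\le C\sqrt q$ except with probability $2Ke^{-q}$. A small $\kappa$ gives (i).

\emph{Reduction of (ii).} Condition on all seeds and on all draws of the earlier epochs, and drop the index $j$. Each agent makes at most $M=Q\tau$ queries in the epoch. Halt the epoch just before the first exchange that would raise its cost above $\ell=\lfloor\beta^2Kp\rfloor$. Then $\mathcal L$ is the event that no halt occurs. We will find a $\sigma$-algebra $\mathcal H$ for which every $\mathbf1_{\mathcal L}y_t$ is measurable and
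\begin{equation}\label{eq:goal}
\E\|\E[b\mid\mathcal H]\|^2\le p/20.
\end{equation}
This proves (ii), because $\frac38\|y\|^2-\kappa\langle b',y\rangle\ge-\frac23\kappa^2\|b'\|^2$ for $y=\mathbf1_{\mathcal L}y_t$ and $b'=\E[b\mid\mathcal H]$.

An agent's \emph{inbox} is the list of messages delivered to it in the halted epoch. A list of cost at most $u$ can be encoded in at most $2u$ bits, by adding a continuation flag to each payload bit. So there are at most $2^{2u+1}$ such lists. Call an inbox \emph{light} if it costs at most $\beta p$. At most $\beta K$ followers have inboxes that are not light.

We will run a follower in isolation through the whole epoch, with its true oracle and a fixed inbox. Its queries in the halted epoch are a prefix of those in the isolated run on its actual inbox.

\emph{Bilinear coupling.} Let $\mathcal H$ be generated by $\xi$ and all oracle answers in the halted epoch. Given $\xi$, a query $(x,y)$ reveals $\langle A,\mathbf e_lx^\top\rangle$ to the owner of the $l$-th coordinate of $y$. It reveals $\langle A,y\mathbf e_k^\top\rangle$ to the owner of the $k$-th coordinate of $x$. Call these row and column measurements, and let $\mathcal S$ be the span of all the measurement matrices.

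Each measurement is determined by earlier answers. By successive Gaussian conditioning, given $\mathcal H$, the matrix $\Pi_{\mathcal S}A$ is known and $A-\Pi_{\mathcal S}A$ is centered Gaussian with covariance $I/p$ on $\mathcal S^\perp$. Since $b_l=\langle A,\mathbf e_l\xi^\top\rangle$ and $\|\xi\|^2=p$, the law of total variance gives
\begin{equation}\label{eq:post}
\E\|\E[b\mid\mathcal H]\|^2=\frac1p\,\E\sum_l\|\Pi_{\mathcal S}(\mathbf e_l\xi^\top)\|_{\mathrm F}^2.
\end{equation}

Row and column measurements need not be close to orthogonal, so we separate them by enlarging $\mathcal S$. Split the columns into $\lceil p/s\rceil$ fixed groups $J$ of size at most $s=\lceil M/\beta\rceil$. Let $Z_{l,J}$ be spanned by the restrictions to $J$ of the vectors $x$ queried by the owner of row $l$. Put $Z_l=\bigoplus_JZ_{l,J}$, so that $\dim Z_l\le\beta p+M$.

Let $\mathcal R_J$ be the space of matrices whose $l$-th row lies in $Z_{l,J}$ for every $l$. Let $\mathcal C_J$ be spanned by the column measurements with $k\in J$, and let $\mathcal D_J$ be the orthogonal complement of $\mathcal R_J$ in $\mathcal R_J+\mathcal C_J$. All the spaces $\mathcal R_J$ and $\mathcal D_J$ are mutually orthogonal, their sum contains $\mathcal S$, and $\sum_J\dim\mathcal D_J\le pM$. A matrix $E\in\mathcal D_J$ with $\|E\|_{\mathrm F}=1$ is supported on the columns $J$, so
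\[
\sum_l\langle E,\mathbf e_l\xi^\top\rangle^2=\|E\xi\|^2\le s .
\]
Summing over orthonormal bases of the spaces $\mathcal D_J$ yields
\begin{equation}\label{eq:split}
\sum_l\|\Pi_{\mathcal S}(\mathbf e_l\xi^\top)\|_{\mathrm F}^2\le\sum_l\|\Pi_{Z_l}\xi\|^2+psM .
\end{equation}

A follower's oracle does not involve $\xi$. Given $A$, a light inbox therefore places $Z_l$ inside one of at most $2^{2\beta p+1}$ subspaces that are independent of $\xi$ and have dimension at most $\beta p+M$. For a fixed subspace $Z$ and a standard Gaussian vector $\zeta$,
\[
\E e^{\|\Pi_Z\xi\|^2/4}=\E e^{\langle\Pi_Z\zeta,\xi\rangle/\sqrt2}\le\E e^{\|\Pi_Z\zeta\|^2/4}=2^{(\dim Z)/2}.
\]
By Jensen's inequality, the expected maximum of $\|\Pi_Z\xi\|^2$ over these subspaces is at most $C(\beta p+M)$. The remaining followers own at most $\beta p$ rows, and each such row contributes at most $p$ to \eqref{eq:split}. Hence \eqref{eq:post} is at most $C(\beta p+M^2/\beta)$. Under \eqref{D1}, $M^2\le3p/C_0$. Taking $\beta$ small and then $C_0$ large proves \eqref{eq:goal}.

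\emph{Gated coupling.} A query $(x,y)$ of follower $i$ \emph{opens gate} $(k,i)$ if $\|x_k-\xi_k\|^2<q/2$. Its answer involves only the pairs $(\xi_k,\theta_{ki})$ of the gates that it opens. Opening requires $\langle x_k,\xi_k\rangle>\|x_k\|\sqrt{q/2}$. For fixed $x_k$, this has probability at most $e^{-q/4}$ by Hoeffding's inequality.

Fix $\theta$, a follower and an inbox. We claim that the isolated run opens at least $o$ distinct gates with probability at most $(KM)^oe^{-oq/4}$. List the first $o$ gates together with the indices of the queries that first open them. There are at most $(KM)^o$ lists. For a given list, simulate the follower, answering each query as if only the gates listed at or before it existed. If the list is correct, the simulation reproduces all the listed queries. In the simulation, each listed query depends only on the blocks $\xi_k$ listed at strictly earlier queries. So all listed gates open with probability at most $e^{-oq/4}$, which proves the claim.

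Under \eqref{D2}, $KM\le e^{q/8}$. Take $o=\lceil24\beta K\rceil$ and sum over the light inboxes. The probability that one of them leads to $o$ or more open gates is at most $2^{2\beta p+1}e^{-3\beta p}$, which is at most $\beta$ for large $C_0$. Allowing $K$ gates for each follower whose inbox is not light, the total number $O$ of gates opened in the halted epoch satisfies
\[
\E O\le26\beta K^2 .
\]

Let the transcript $\mathsf T$ record three things:
\begin{itemize}
\item all delivered messages;
\item the round of the halt, if any, and the cost of each agent's withheld messages in that round, capped at $\ell+1$;
\item the vectors $\theta_{ki}$ of the opened gates, in order of opening, with a fixed rule for ties.
\end{itemize}
Let $\mathcal H$ be generated by $\xi$ and $\mathsf T$. It determines $\mathcal L$ and everything that the followers do before the halt. Given $\xi$ and the first two items, the vectors recorded so far determine which gate, if any, opens next. So the third item is a prefix-free code of length $qO$, and the conditional entropy satisfies
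\begin{align*}
H(\mathsf T\mid\xi)&\le2\ell+1+\log_2(T+1)\\
&\quad+N\log_2(\ell+2)+q\,\E O\le C\beta Kp,
\end{align*}
where the last step uses \eqref{D2}. The entries of $\theta$ are independent signs, so their mutual informations with $\mathsf T$ given $\xi$ sum to at most $H(\mathsf T\mid\xi)$. Pinsker's inequality gives
\[
\sum_k\E\|\E[\theta_k\mid\mathcal H]\|^2\le2H(\mathsf T\mid\xi)\le C\beta Kp .
\]

Given $\xi$, the oracle of leader $k$ depends only on $\theta_k$. A possible value of $\mathsf T$ occurs exactly when, for each $k$, the recorded blocks of $\theta_k$ are correct and leader $k$, fed its recorded inbox, emits what is recorded. This is a product condition, so $\theta_1,\dots,\theta_K$ remain independent given $\mathcal H$. Their conditional variances therefore add, and the law of total variance gives
\[
\E\|\E[b\mid\mathcal H]\|^2=\frac1K\sum_k\E\|\E[\theta_k\mid\mathcal H]\|^2\le C\beta p .
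\]
A small $\beta$ proves \eqref{eq:goal}.
\hfill\QED

\subsection{Proof of Lemma~\ref{lem:drift}}
\emph{Encoding.} Use a breadth-first spanning tree, whose depth is at most $\Delta$. Let $e_j=\|z_j-\tilde a^j\|$. Each agent rounds its summand of $e_j^2$ up to a positive multiple of $1/(NT^2)$. It also rounds each entry of its summand of $\bar c_{j-1}$ to a multiple of $1/(mNT)$. Partial sums travel up the tree and the totals travel down. This takes $2\Delta$ rounds and $O(\log(NT))$ bits per edge. It gives every agent $\hat c_{j+1}$ and a number $\rho>0$ with $e_j\le\rho\le e_j+1/T$.

Next, the owner of coordinate $l$ of $\tilde a^j-z_j$ rounds it to the nearest multiple $k_l\rho/\sqrt d$, with $k_l\in\mathbb Z$. The total rounding error has norm at most $\rho/2$, and
\[
\sum_l|k_l|\le\frac d2+\frac{\sqrt d}{\rho}\|\tilde a^j-z_j\|_1\le\frac{3d}2 .
\]
So the vector $k$ takes at most $4d$ bits in signed unary notation. It is gathered in a fixed order and sent back down in $2\Delta$ further rounds. Then $z_{j+1}=\Pi_{\mathcal A}[z_j+\rho k/\sqrt d]$ satisfies \eqref{eq:quant}. Since $N\le d$, this proves (i).

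\emph{Belief error.} All constants below are independent of $\delta$. Sums over $j$ run over the epochs of $I$, and in a sum over $t$, the index $j$ is the epoch of $t$. Let $U_j$ be the average of $\|w_t-v_t\|^2$ over epoch $j$, and let $U=\tau\sum_jU_j$.

By Cauchy--Schwarz, the slow iterate travels at most $\sqrt{U_j}$ in epoch $j$. Thus \eqref{eq:quant} gives $e_{j+1}\le e_j/2+1/T+\sqrt{U_j}$, and so
\[
e_{j+1}^2\le\tfrac12e_j^2+4/T^2+4U_j .
\]
Summing yields $\sum_je_j^2\le C+8\sum_jU_j$. We also have $\|a_t-z_j\|\le\|w_t-v_t\|+\sqrt{U_j}+e_j$ and $\|c_t\|\le C\|a_t-z_j\|$. Therefore
\begin{equation}\label{eq:belief}
\sum_{t\in I}\bigl(\|a_t-z_j\|^2+\|c_t\|^2\bigr)\le C(\tau+U).
\end{equation}
By Jensen's inequality, the same bound holds for $\tau\sum_j(\|\bar c_j\|^2+\|\bar c_{j-2}\|^2)$, since the two epochs before $I$ add only $C\tau$.

\emph{Delayed correction.} We claim that
\begin{equation}\label{eq:delay}
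\Bigl|\sum_{t\in I}\langle\lambda_t,c_t-\hat c_j\rangle\Bigr|\le C(\tau+U).
\end{equation}
Replacing $\hat c_j$ by $\bar c_{j-2}$ changes the sum by at most $C$. Next replace $\lambda_t$ by $\tilde\lambda^j$. Since $\|\lambda_t-\tilde\lambda^j\|\le\|w_t-v_t\|+\sqrt{U_j}$, Young's inequality and \eqref{eq:belief} bound the change by $C(\tau+U)$. What remains is
\[
\tau\sum_j\langle\tilde\lambda^j,\bar c_j-\bar c_{j-2}\rangle=\tau{\sum_j}'\langle\tilde\lambda^j-\tilde\lambda^{j+2},\bar c_j\rangle+O(\tau),
\]
where the primed sum omits the last two epochs. As $\|\tilde\lambda^j-\tilde\lambda^{j+2}\|\le\sqrt{U_j}+\sqrt{U_{j+1}}$, Young's inequality proves \eqref{eq:delay}.

\emph{Drift.} Let $w=(a,\mathbf0)$. Expanding both squares in $P_{t+1}(a)$ and using that projections are nonexpansive,
\begin{align*}
P_{t+1}(a)-P_t(a)\le{}&-2\alpha\langle h_t,w_t-w\rangle\\
&-2\mu\|w_t-v_t\|^2+C\mu^2 .
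\end{align*}
Convexity and smoothness at $z_j$ give
\begin{align*}
\langle h_t,w_t-w\rangle\ge{}&f_t(a_t)-f_t(a)-\langle\lambda_t,g_t(a)\rangle\\
&+\langle\lambda_t,c_t-\hat c_j\rangle-C\|a_t-z_j\|^2 .
\end{align*}
Sum over $I$ and apply \eqref{eq:belief} and \eqref{eq:delay}. The terms that do not involve $f_t$ or $g_t(a)$ total at most
\[
C\alpha(\tau+U)-2\mu U+CT\mu^2 .
\]
Here $\alpha\tau=\delta^2$, $T\mu^2\le\delta^2$ and $\mu=\alpha/\delta$. For small $\delta$, the total is at most $C\delta^2-2\alpha U$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:lower}}
By Prop.~\ref{prop:hide}, the random instance of Section~\ref{sec:construction} always satisfies Assumption~\ref{ass}. Couple the actual run and the reference run by using the same seeds. Let $\mathcal E$ be the event that all couplings are regular and that, in each epoch $j$ of the reference run, every query and joint action satisfies \eqref{eq:blind}. On $\mathcal E$, induction over the queries shows that the two runs have the same actions, messages and losses.

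\emph{The comparator stays hidden.} Condition on the seeds and on the draws of epochs $1,\dots,j$, and suppose that the $j$-th coupling is regular. This fixes each query or action $z$ of epoch $j$ in the reference run. For a fixed vector $v$, the Azuma--Hoeffding inequality over the future signs gives
\[
\PP(\langle v,r_n-r_j\rangle>u)\le\exp\bigl(-u^2d/(2\gamma^2\|v\|^2)\bigr).
\]
Put $\rho=\|z-r_j\|+n^{-1/2}$. By \eqref{eq:smallgrad}, $\|\nabla F_j(z)\|\le2\rho$. The right side of \eqref{eq:blind} is at least $c\rho^2\ge c\rho/\sqrt n$. So \eqref{eq:blind} fails at $z$ with probability at most $e^{-cd/n}$.

Both dimension conditions imply $d/n\ge\frac12\sqrt{C_0}\log(dQT)$. Under \eqref{D1}, this follows from $n\le R\le\sqrt{d/C_0}$ and $QT\le d$. There are at most $(NQ+1)T$ points $z$. With Lemma~\ref{lem:epoch}(i), we conclude that for any prescribed $c_1>0$, a large enough $C_0$ ensures
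\begin{equation}\label{eq:bad}
\PP(\mathcal E^c)\le(c_1/T)^2 .
\end{equation}

\emph{The target is good.} Each coordinate of $r_{j-1}$ has second moment at most $\gamma^2/d$, so $\PP(\omega_{j,l}=0)\le4\gamma^2$. Since $\omega_j$ is independent of the draws of epoch $j$,
\begin{align*}
\E\Phi_j^+(\omega_j\odot u_j)&\le\frac58\Bigl(4\gamma^2+\frac{\kappa^2}4\Bigr)p-\frac{\kappa^2(1-4\gamma^2)}{2\sqrt3}\,p\\
&\le-\kappa^2p/8 .
\end{align*}

\emph{The protocol falls behind.} Let $\pi_j=\PP(\mathcal L_j^c)$. We have $\Phi_j^-\ge-\frac23\kappa^2\|b^j\|^2$ and $\E\|b^j\|^4\le3p^2$. Lemma~\ref{lem:epoch}(ii) and Cauchy--Schwarz give
\[
\E\Phi_j^-(x_t,y_t)\ge-\kappa^2p\bigl(\tfrac1{30}+\tfrac23\sqrt{3\pi_j}\bigr).
\]
The two runs send the same messages on $\mathcal E$, and $nKp\ge NdT/(18R)$. By Markov's inequality,
\[
\frac1n\sum_j\pi_j\le\frac{B}{n\beta^2Kp}+\PP(\mathcal E^c)\le\frac{18c_0}{\beta^2}+c_1^2\le\frac1{1200}
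\]
for small $c_0$ and $c_1$. By concavity, the average of $\frac23\sqrt{3\pi_j}$ is then at most $1/30$.

\emph{Regret.} In the reference run, define
\[
X=\sum_{t\le n\tau}\bigl[\sigma^2\Phi_j^-(x_t,y_t)-\sigma^2\Phi_j^+(\omega_j\odot u_j)-\eta\bigr],
\]
where $j$ is the epoch of $t$. The last two steps give
\[
\E X\ge n\tau\varepsilon\bigl(-\tfrac1{15}+\tfrac18-\tfrac1{40}\bigr)=\frac{n\tau\varepsilon}{30}\ge cR .
\]
The point $r_n$ is feasible, so Prop.~\ref{prop:hide} gives $\Reg(T)\ge X$ on $\mathcal E$. In all cases $\Reg(T)\ge-8T$. Each summand of $X$ is at most $C(1+\|b^j\|/\sqrt p)$ in absolute value, so $\E X^2\le CT^2$. By Cauchy--Schwarz and \eqref{eq:bad},
\[
\E\Reg(T)\ge\E X-CT\sqrt{\PP(\mathcal E^c)}\ge cR-Cc_1\ge c_0R
\]
for small $c_1$ and $c_0$. The instance is drawn independently of the seeds, so some fixed instance attains this bound.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:upper}}
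The bit count follows from Lemma~\ref{lem:drift}(i). A final incomplete epoch adds at most $C\tau$ to the regret and to each violation, so we consider only the rounds of whole epochs.

Apply Lemma~\ref{lem:drift}(ii) to all these rounds with $a=a^\star$. Since $\langle\lambda_t,g_t(a^\star)\rangle\le0$, their regret is at most $(2\Gamma^2+C)/(2\alpha)=O(\tau)$.

Now take $a=\bar a$ and write $P_t=P_t(\bar a)$. The bracket in Lemma~\ref{lem:drift}(ii) is at most
\[
\Gamma^2-\|\lambda_t\|/\Gamma-\|\lambda_t-\tilde\lambda_t\|^2 .
\]
If this is positive, then $\|\lambda_t\|\le\Gamma^3$ and $\|\tilde\lambda_t\|\le2\Gamma^3$, so $P_t\le7\Gamma^6$. Also $P_1\le7\Gamma^6$.

Given $t$, let $t'\le t$ be the last time with $P_{t'}\le7\Gamma^6$. The rounds from $t'$ to $t-1$ split into two end pieces, each inside one epoch, and a stretch of whole epochs in which every bracket is nonpositive. Both iterates move by at most $C\mu$ per round, so $P$ changes by at most $C\delta$ on each end piece. Hence $P_t\le7\Gamma^6+C\delta\le8\Gamma^6$ for small $\delta$.

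Before projection, every dual coordinate is therefore at most $\sqrt8\,\Gamma^3+C\delta<3\Gamma^3$. The projection never lowers a dual coordinate, and adding the two dual updates gives
\[
\lambda_{t+1}+\tilde\lambda_{t+1}\succeq\lambda_t+\tilde\lambda_t+\alpha\bigl(g_t(z_j)+\hat c_j\bigr).
\]
Thus $\sum_t(g_t(z_j)+\hat c_j)\preceq(6\Gamma^3/\alpha)\mathbf1$. By \eqref{eq:quant} and telescoping, $\|\sum_t(c_t-\hat c_j)\|\le C\tau$. Since $g_t(a_t)\preceq g_t(z_j)+c_t$, every violation is $O(\tau)$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:minimax}}
Either hypothesis gives $d\ge\log T$. For the upper bound, apply Thm.~\ref{thm:upper} with $\tau=\lceil\sqrt T+4\Delta+CNdT/B\rceil$. If $\tau>T$, play a fixed action and send nothing.

For the lower bound we treat the three terms separately. On the cube, the standard costs $f_t(a)=\zeta_t\langle\mathbf1,a\rangle/\sqrt d$ with independent signs $\zeta_t$ force expected regret $\E|\sum_t\zeta_t|\ge\sqrt{T/3}$.

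Next, choose two agents at distance $\Delta$. Give them one free coordinate each, $x,y\in[-1,1]$, and fix all other coordinates at zero. For one random sign $\zeta$, let $f_t=\frac12(x-y)^2+\zeta x$ for $t\le\min\{T,\Delta\}$, and $f_t=0$ afterwards. Only the owner of $x$ observes $\zeta$, so $y_t$ is independent of $\zeta$ in these rounds. Since $f_t\ge\zeta y-\frac12$, the expected loss is at least $-\frac12$ per round, whereas $x=y=-\zeta$ has loss $-1$. The expected regret is at least $\min\{T,\Delta\}/2$. Both examples use $g_t\equiv-\mathbf1$.

Finally, let $R=\min\{T,c_0NdT/B\}$. If $R<\sqrt T$, the first example already gives regret $\Omega(R)$. Otherwise \eqref{D1} or \eqref{D2} holds, and Thm.~\ref{thm:lower} gives regret at least $c_0R$. The largest of the three bounds has the claimed order.
\hfill\QED

\end{document}
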